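# Removing Structural Bias from All Linear Models at Once under Demographic Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity can be imposed on one linear model by post-processing its score, or on all linear models together by repairing the features once. We determine how much more the second option costs in the Gaussian setting of Tierny, Charpentier and Hu (2025), where $M$ groups have different covariance matrices. Suppose that the indirect structural bias of every linear model is bounded by a given quadratic form in its coefficients. We prove that a single group-wise whitening makes all models exactly fair, at a structural cost of at most $M-1$ times that form. For all group proportions, the constant is optimal once there are $d\ge M-1$ features, even among nonlinear and randomized repairs. With many groups, the optimal factor has order $\min(d,k)$, where $k$ is the affine dimension of the family of covariance matrices. The main tool is a sharp inequality between the Wasserstein variance of several Gaussian laws and that of their one-dimensional projections.

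## 1 Introduction

One table of features often feeds many linear scores, and its owner may not know which scores will be fitted. *Demographic Parity* (DP) asks each score to be independent of a sensitive attribute. The owner can leave each user to correct their own score, or release repaired features from which only fair scores can be built.

Tierny, Charpentier and Hu (2025) analyze the first option. They split its cost into a part due to group means and an *indirect structural bias* due to group covariances. The mean part is quadratic in the coefficients, and group-wise centering removes it from all models together. The structural part is not quadratic. They attribute it to features through a Taylor approximation, and remove it by a rescaling that depends on the model.

This suggests a question. **If the structural bias can be charged to the features, can it be removed from the features, once for all models, at the cost charged?** We show that it can up to a factor $M-1$, and that this factor is unavoidable.

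### 1.1 Main Contributions

- Every fair representation is dominated, for all linear models simultaneously, by a group-wise whitening (Proposition 6).
- Every quadratic bound on the structural bias is met by one whitening up to the factor $M-1$ (Theorem 7). This is optimal when $d\ge M-1$ (Proposition 10).
- The factor is also at most $\min(5d,84k)$, which is optimal up to constants (Theorem 9). No condition is placed on group sizes or condition numbers.

Proofs are in the appendices.

### 1.2 Related Work

Chzhen et al. (2020) and Le Gouic, Loubes and Rigollet (2020) identify the optimal fair regressor through a Wasserstein barycenter. Chzhen and Schreuder (2022), Fukuchi and Sakuma (2023) and Tierny et al. (2025) specialize it to linear models. These works treat one regression function at a time.

Feldman et al. (2015), Gordaliza et al. (2019) and Xu and Strohmer (2023) repair features by transport to a common law. McNamara, Ong and Williamson (2017) study the cost of separating the repair from its user. Lechner and Ben-David (2022) and Sohn, Lin and Song (2026) show limitations of task-independent repairs, and Ercan (2026, §29.8) describes when one representation is optimal for every task. We quantify the loss for linear tasks when there need not be such a representation.

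Our comparison exchanges a minimum over couplings with a maximum over directions. Paty and Cuturi (2019) consider both orders for two measures, and Huang, Ma and Lai (2021) study projected barycenters. For two Gaussians, the exchange rests on a classical identity recalled in Section 3. Our contribution concerns $M\ge3$, where we know of no earlier sharp comparison.

### 1.3 Outline of the Paper

Section 2 states the problem and Section 3 explains what existing tools give. Section 4 contains the main theorem. Section 5 treats many groups and optimality. Sections 6 and 7 discuss computation and examples.

## 2 Problem Formulation

Let $X\in\mathbb R^d$ be the features and $S\in[M]$ the sensitive attribute, with $p_s=\mathbb P(S=s)>0$.

**Assumption 1.** Given $S=s$, we have $X\sim\mathcal N(\mu_s,\Sigma_s)$. The matrices $\Sigma_s$ are positive definite and not all equal.

We write
$$\tilde X=X-\mu_S,\qquad \Sigma=\sum_sp_s\Sigma_s,\qquad \sigma_s(\beta)=\sqrt{\beta^\top\Sigma_s\beta}.$$
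A task is an outcome $Y=f(X,S)+\zeta$, where $f(x,s)=\langle x,\beta\rangle+\gamma s+\beta_0$ and $\zeta$ is independent, centered, square-integrable noise.

### 2.1 Measuring Unfairness

The unfairness of $f$ is $\mathcal U(f)=\min_\nu\sum_sp_s\mathcal W_2^2(\nu_{f\mid s},\nu)$, where $\nu_{f\mid s}$ is the law of $f$ in group $s$. It equals the least excess quadratic risk of a DP predictor for the task $f$ (Chzhen et al. 2020; Le Gouic et al. 2020). By Proposition 6 of Tierny et al. (2025),
$$\mathcal U(f)=\mathrm{FMD}(f)+u(\beta),\qquad \mathrm{FMD}(f)=\mathrm{Var}(\mathbb E[f\mid S]),\qquad u(\beta)=\mathrm{Var}(\sigma_S(\beta)).\tag{1}$$
The first-moment disparity FMD is a quadratic form in $(\beta,\gamma)$. The function $u$ is the indirect structural bias.

### 2.2 Measuring the Price of a Repair

**Definition 2 (Fair Representation).** A fair representation is a random element $Z$ independent of $S$, computed from $(X,S)$ and possibly from independent randomness. Its price for the task $f$ is the least excess risk attainable from it:
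$$\mathcal P_Z(f)=\min_h\mathbb E\big[(f(X,S)-h(Z))^2\big].$$

**Lemma 3 (Price Decomposition).** Let $C_Z=\mathbb E[\mathrm{Cov}(\tilde X\mid Z)]$. For every linear $f$,
$$\mathcal P_Z(f)=\mathrm{FMD}(f)+\beta^\top C_Z\beta,\qquad\text{and}\qquad \beta^\top C_Z\beta\ge u(\beta).$$

Sharing a repair therefore adds nothing to the cost of the mean biases. It replaces $u$ by a quadratic form lying above $u$.

**Definition 4 (Budget).** A symmetric matrix $Q$ is a budget if $u(\beta)\le\beta^\top Q\beta$ for all $\beta\in\mathbb R^d$.

A diagonal budget charges $Q_{jj}\beta_j^2$ to feature $j$. By Lemma 3, a target $C_Z\preceq Q$ can be met only if $Q$ is a budget. We seek the least $\kappa$ such that every budget $Q$ admits a fair representation with $C_Z\preceq\kappa Q$.

## 3 Limitations of Existing Approaches

**Comparing model by model.** In general no bound $\beta^\top C_Z\beta\le\kappa u(\beta)$ holds for all $\beta$. For $\Sigma_1=\mathrm{diag}(2,1)$ and $\Sigma_2=\mathrm{diag}(1,2)$, the bias vanishes at $(1,\pm1)$. Such a bound would force $C_Z=0$, although $u(1,0)>0$. This is why we compare with budgets.

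**Repairing by transport.** Transport to the Wasserstein barycenter minimizes $\operatorname{tr}C_Z$ (Lemma 14). This controls the average price over directions, whereas a budget constrains every direction.

**Treating groups in pairs.** For two groups, the transport cost is a sum of one-dimensional costs.

**Lemma 5 (Adapted from Fuchs and Caves 1995; Cuesta-Albertos et al. 1996).** There is an orthonormal basis $(v_i)$ such that
$$\mathcal W_2^2\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)=\sum_i\big(\sigma_1(v_i)-\sigma_2(v_i)\big)^2.$$

The basis depends on the pair. Since $u\ge\frac{p_sp_r}{p_s+p_r}(\sigma_s-\sigma_r)^2$, matching every group to the largest one gives
$$\operatorname{tr}C_Z\le\Big(M-2+\frac1{\max_sp_s}\Big)\operatorname{tr}Q.$$
For balanced groups this constant is $2(M-1)$. It also grows with $M$ when the features are few or the covariances vary in few directions.

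## 4 A General Framework for Repairing All Linear Models

### 4.1 Group-wise Whitening

A *whitening* is a family $A=(A_s)$ of $d\times d$ matrices with $A_s^\top A_s=\Sigma_s$. The vector $Z=A_S^{-\top}\tilde X$ is standard Gaussian in every group, so it is a fair representation. With $\bar A=\sum_sp_sA_s$, we have $\mathbb E[\tilde X\mid Z]=\bar A^\top Z$. The best predictor from $Z$ is therefore linear, and $C_Z$ equals
$$C(A)=\sum_sp_s(A_s-\bar A)^\top(A_s-\bar A)=\Sigma-\bar A^\top\bar A.\tag{2}$$
Choosing a whitening amounts to choosing one orthogonal matrix per group. No other freedom is useful.

**Proposition 6 (Whitenings Suffice).** For every fair representation $Z$, there is a whitening $A$ with $C(A)\preceq C_Z$.

### 4.2 The Optimal Factor

**Theorem 7 (One Repair for All Models).** For every budget $Q$, there is a whitening $A$ such that
$$C(A)\preceq(M-1)\,Q.$$

The proof rests on the following inequality.

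**Proposition 8 (Frame Inequality).** There are vectors $b_1,\dots,b_{Md}\in\mathbb R^d$ with $\sum_jb_jb_j^\top=I$ such that
$$\min_\nu\sum_sp_s\mathcal W_2^2\big(\mathcal N(0,\Sigma_s),\nu\big)\le(M-1)\sum_ju(b_j).$$

### 4.3 Interpreting the Factor

**Perspective 1: Each Group against the Rest.** Let $T_s$ be the optimal map from the barycenter to group $s$. The vectors $b_j$ are rescaled eigenvectors of the $T_s$, and each compares one group with all the others. An eigenvector of $T_s$ with eigenvalue $t$ receives the weight $1-p_st$. The constant comes from the identity $\sum_s(I-p_sT_s)=(M-1)I$.

**Perspective 2: One Measurement for Several States.** If the $\Sigma_s$ have unit trace, they are density matrices and $(b_jb_j^\top)$ is a quantum measurement. Proposition 8 says that the Hellinger variance of its outcome laws is at least $1/(M-1)$ times the Bures variance of the states. A loss is expected from the incompatibility of optimal measurements in local estimation (Gill and Massar 2000). The inequality bounds this loss for states at any distance from each other.

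## 5 Dependence on the Features and on the Covariance Structure

### 5.1 Many Groups

Let $k=\dim\operatorname{span}\{\Sigma_s-\Sigma:s\in[M]\}$, so that $1\le k\le M-1$.

**Theorem 9 (Bounds Free of the Number of Groups).** For every budget $Q$, there is a whitening $A$ such that
$$C(A)\preceq\min(5d,\,84k)\,Q.$$

For example, crossing $m$ binary attributes gives $M=2^m$ groups. If the attributes act additively on the covariance, then $k\le m$ and the factor is $O(m)$.

### 5.2 Optimality

**Proposition 10 (Lower Bound).** Fix any proportions $(p_s)$, an integer $1\le r\le\min(d,M-1)$ and $0<\kappa<r$. There are covariances with $k\le r$, and a budget $Q$ proportional to $e_1e_1^\top$, such that no fair representation satisfies $C_Z\preceq\kappa Q$. After rescaling the features, the same holds with the budget $Q=I$.

The optimal factor is thus exactly $M-1$ when $d\ge M-1$. Over families of affine dimension at most $k\le M-1$, it lies between $\min(d,k)$ and $\min(5d,84k)$.

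**Corollary 11 (Worst-Case Price).** Let $(\beta,\gamma)$ range over a centered ellipsoid $\mathcal E\subset\mathbb R^{d+1}$. Then
$$\max_{\mathcal E}\mathcal U(f)\ \le\ \min_Z\max_{\mathcal E}\mathcal P_Z(f)\ \le\ \min(M-1,\,5d,\,84k)\,\max_{\mathcal E}\mathcal U(f).$$
When $d\ge M-1$, no constant below $M-1$ is valid for all instances.

## 6 Practical Implementation

**Computing the factor of an instance.** The least $\kappa$ for a given budget is the value of a semidefinite program in a block matrix $\Gamma=(\Gamma_{sr})$:
$$\min\Big\{\kappa:\ \Gamma\succeq0,\quad \Gamma_{ss}=\Sigma_s,\quad \Sigma-\sum_{s,r}p_sp_r\Gamma_{sr}\preceq\kappa Q\Big\}.$$
Indeed, a whitening gives $\Gamma_{sr}=A_s^\top A_r$. Conversely, take $Z=(Z_1,\dots,Z_M)\sim\mathcal N(0,\Gamma)$ independent of $S$, and $X=\mu_S+Z_S$. Then $(X,S)$ has the required law and $C_Z=\Sigma-\sum p_sp_r\Gamma_{sr}$.

**Beyond Gaussian features.** The upper bounds on prices use normality only for (1) and for the fairness of whitenings. Both remain true when $\Sigma_s^{-1/2}(X-\mu_s)$ has the same rotation-invariant density in all groups.

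## 7 Examples

**One biased feature.** The instance behind Proposition 10 has a standard Gaussian vector $G$ independent of $S$, and
$$X_1=G_1+\delta\langle w_S,G\rangle,\qquad X_j=G_j\quad(j\ge2).$$
Here $w_S$ is centered with identity covariance on $r$ coordinates. Each model sees only one component of $w_S$ to first order, so its structural bias is at most about $\delta^2\beta_1^2$. A repair that preserves the other features must pay for all $r$ components.

**Many groups in the plane.** The factor can exceed $d$. Take equal proportions and $\Sigma_s=v_sv_s^\top+\eta I$, with $v_s=(\cos\frac{\pi s}M,\sin\frac{\pi s}M)$. Put $c=(\sqrt{1+\eta}+\sqrt\eta)/2$. Then (3) below holds with $T_s=\Sigma_s^{1/2}/c$ and $\Omega=c^2I$.

As $\eta\to0$ and $M\to\infty$, Lemma 14 gives $\lambda_{\max}(C_Z)\ge\frac14-o(1)$, while $u\to\frac12-\frac4{\pi^2}$ uniformly on the unit circle. The factor therefore eventually exceeds $2.6$.

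## Conclusion

A single group-wise whitening makes every linear model fair. Its worst-case price is at most $M-1$ times that of correcting each model separately, and the constant is sharp. With many groups, the factor is governed by the number of features and the number of directions in which the covariances vary. In that regime we obtain its order but not its exact value. All results concern known population parameters and assume that $S$ is available at repair time.

## A Notations and Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $H_{[m]}$ for the leading $m\times m$ block of $H$. For $B,B'\succ0$, the equation $TBT=B'$ has the positive definite solution $T=B^{-1/2}(B^{1/2}B'B^{1/2})^{1/2}B^{-1/2}$. We use two classical results.

**Theorem 12 (Agueh and Carlier 2011, Theorem 6.1).** The equation $\Omega=\sum_sp_s(\Omega^{1/2}\Sigma_s\Omega^{1/2})^{1/2}$ has a unique positive definite solution, and $\mathcal N(0,\Omega)$ is the barycenter of the laws $\mathcal N(0,\Sigma_s)$.

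Equivalently, there are matrices $T_s\succ0$ with
$$T_s\Omega T_s=\Sigma_s,\qquad\sum_sp_sT_s=I.\tag{3}$$
The minimum in Proposition 8 is then $\sum_sp_s\operatorname{tr}((T_s-I)^2\Omega)=\operatorname{tr}(\Sigma-\Omega)$.

**Theorem 13 (Kiefer and Wolfowitz 1960).** Let $\mathcal G$ be a vector space of continuous real functions on a compact set, with $\dim\mathcal G\le k$. There is a probability measure $\nu$ such that $\sup g^2\le k\int g^2\,d\nu$ for all $g\in\mathcal G$.

**Changes of coordinates.** For invertible $P$, replacing $X$ by $PX$ sends each of $\Sigma_s$, $C_Z$ and $Q$ to $P(\cdot)P^\top$, and $A_s$ to $A_sP^\top$. It preserves budgets, whitenings and $k$. If a matrix $\rho\succ0$ is sent to $P^{-\top}\rho P^{-1}$, then $\operatorname{tr}(\rho C_Z)$ and $\operatorname{tr}(\rho Q)$ are unchanged. We may therefore assume either that $\rho=I$ and $\Sigma$ is diagonal, or that $\Sigma=I$ and $\rho$ is diagonal with nonincreasing entries.

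## B Proof of Lemma 3 and Proposition 6

Put $V=\mathbb E[\tilde X\mid Z]$. This vector is centered and independent of $S$, and $C_Z=\Sigma-\mathbb E[VV^\top]$.

### B.1 Proof of Lemma 3

Write $f=\mathbb Ef+m(S)+\langle\beta,\tilde X\rangle$, where $m(S)=\mathbb E[f\mid S]-\mathbb Ef$. Independence gives $\mathbb E[m(S)\mid Z]=0$, so
$$f-\mathbb E[f\mid Z]=m(S)+\langle\beta,\tilde X-V\rangle.$$
The two terms are orthogonal because $\mathbb E[\tilde X-V\mid S]=0$. This proves the identity.

In group $s$, the $L^2$ norm of $\langle\beta,\tilde X\rangle$ is $\sigma_s(\beta)$. That of $\langle\beta,V\rangle$ is a number $c$ that does not depend on $s$. By the triangle inequality,
$$\beta^\top C_Z\beta\ge\sum_sp_s(\sigma_s(\beta)-c)^2\ge u(\beta).\qquad\blacksquare$$

### B.2 From Trace Bounds to Matrix Bounds

Let $\mathcal C$ be the compact set of all matrices $C(A)$. The next lemma is the usual optimality property of the barycenter.

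**Lemma 14.** For each $\rho\succ0$, the minimum of $\operatorname{tr}(\rho C_Z)$ over fair representations is attained at a unique matrix $C_Z$, which belongs to $\mathcal C$. For $\rho=I$, this matrix is $\Sigma-\Omega$.

*Proof.* We may take $\rho=I$. By (3), the independence of $V$ and $S$, and $\mathbb E\langle\tilde X,V\rangle=\mathbb E|V|^2$,
$$0\le\mathbb E\big|T_S^{-1/2}\tilde X-T_S^{1/2}V\big|^2=\operatorname{tr}\Omega-\mathbb E|V|^2=\operatorname{tr}C_Z-\operatorname{tr}(\Sigma-\Omega).$$
Equality forces $V=T_S^{-1}\tilde X$, whose covariance is $\Omega$. The whitening $A_s=\Omega^{1/2}T_s$ attains equality. $\blacksquare$

The set $\mathcal C$ need not be convex. We get around this by using only positive definite weights, in the spirit of Arrow, Barankin and Blackwell (1953).

**Lemma 15.** Let $R$ be symmetric, and suppose that $\min_{C\in\mathcal C}\operatorname{tr}(\rho C)\le\operatorname{tr}(\rho R)$ for every $\rho\succ0$. Then some $C\in\mathcal C$ satisfies $C\preceq R$.

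*Proof.* For $n\ge1$, let $C_n$ minimize $\operatorname{tr}e^{n(C-R)}$ over the convex hull of $\mathcal C$, and put $\rho_n=e^{n(C_n-R)}\succ0$. By first-order optimality, $C_n$ also minimizes $\operatorname{tr}(\rho_nC)$ over the hull. It is thus a convex combination of minimizers over $\mathcal C$. The uniqueness in Lemma 14 gives $C_n\in\mathcal C$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C_n-R$. The hypothesis applied to $\rho_n$ gives $\sum_i\lambda_ie^{n\lambda_i}\le0$. Since $\lambda e^{n\lambda}\ge\max(\lambda,-1/n)$ for all real $\lambda$, we get $\lambda_1\le(d-1)/n$. Any limit point of $(C_n)$ has the required property. $\blacksquare$

Proposition 6 follows by taking $R=C_Z$, for which Lemma 14 supplies the hypothesis.

## C Proof of Proposition 8 and Theorem 7

**Step 1: One Eigenvector.** Fix $s$, and write $p=p_s$ and $q=1-p$. Let $v$ be a unit eigenvector of $T_s$ with eigenvalue $t>0$. The weight $\omega=1-pt$ is positive, because $I-p_sT_s=\sum_{r\ne s}p_rT_r\succ0$. Set
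$$x=\sigma_s(v),\qquad y=\Big(\frac1q\sum_{r\ne s}p_r\sigma_r(v)^2\Big)^{1/2}.$$
Then $px^2+qy^2=v^\top\Sigma v$, and (3) gives $x^2=t^2\,v^\top\Omega v$. By Cauchy–Schwarz, $\sum_{r\ne s}p_r\sigma_r(v)\le qy$. Hence
$$u(v)\ge px^2+qy^2-(px+qy)^2=pq(x-y)^2.$$
We now use the identity
$$\omega q(x-y)^2-(t-1)\Big(\frac{x^2}t-px^2-qy^2\Big)=\frac{(\omega x-qty)^2}{t}.$$
To check it, note that on both sides the coefficients of $x^2$, $xy$ and $y^2$ are $\omega^2/t$, $-2\omega q$ and $q^2t$. The right side is nonnegative. Multiplying by $p$ gives
$$(1-p_st)\,u(v)\ \ge\ p_s(t-1)\big(t\,v^\top\Omega v-v^\top\Sigma v\big).\tag{4}$$

**Step 2: Summing over Eigenvectors and Groups.** Let $(v_{s,i})_{i\le d}$ be an orthonormal eigenbasis of $T_s$, with eigenvalues $t_{s,i}$. Define
$$b_{s,i}=\sqrt{\frac{1-p_st_{s,i}}{M-1}}\;v_{s,i}.$$
By (3), $\sum_{s,i}b_{s,i}b_{s,i}^\top=\frac1{M-1}\sum_s(I-p_sT_s)=I$. The function $u$ is homogeneous of degree two, so summing (4) yields
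$$(M-1)\sum_{s,i}u(b_{s,i})\ge\sum_sp_s\operatorname{tr}\big((T_s^2-T_s)\Omega\big)-\sum_sp_s\operatorname{tr}\big((T_s-I)\Sigma\big).$$
By (3), the first sum on the right equals $\operatorname{tr}(\Sigma-\Omega)$ and the second vanishes. This proves Proposition 8.

**Step 3: Passing to a Single Whitening.** If $Q$ is a budget, then $\sum u(b_{s,i})\le\sum b_{s,i}^\top Qb_{s,i}=\operatorname{tr}Q$. Lemma 14 therefore gives
$$\min_{C\in\mathcal C}\operatorname{tr}(\rho C)\le(M-1)\operatorname{tr}(\rho Q)$$
for $\rho=I$, and a change of coordinates gives it for all $\rho\succ0$. Lemma 15 with $R=(M-1)Q$ proves Theorem 7. $\blacksquare$

## D Proof of Theorem 9

Let $\kappa$ be $5d$ or $84k$. By Lemma 15, it suffices to find, for each $\rho\succ0$, a whitening with $\operatorname{tr}(\rho C(A))\le\kappa\operatorname{tr}(\rho Q)$. By (2), for any matrix $B$,
$$\operatorname{tr}(\rho C(A))\le\mathbb E\big\|(A_S-B)\rho^{1/2}\big\|_F^2.\tag{5}$$

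### D.1 The Bound $5d$

Assume that $\rho=I$ and $\Sigma$ is diagonal. Let $D_s=\mathrm{diag}(\sigma_s(e_1),\dots,\sigma_s(e_d))$.

**Step 1: Distance to the Diagonal.** This step is the known comparison of the Bures distance with the Bures $\chi^2$-divergence; Lee and Lami (2026, Proposition 2) give a stronger form. Fix $s$, and write $D=D_s$ and $\Delta=\Sigma_s-D^2$. Take $T\succ0$ with $TD^2T=\Sigma_s$, and set $A_s=DT$ and $L=(T-I)(T+I)^{-1}$. Then
$$E_s:=\|A_s-D\|_F^2=\operatorname{tr}\big((T-I)^2D^2\big)=\operatorname{tr}(L\Delta).$$
Since $L^2\preceq(T-I)^2$, we also have $\frac12\sum_{i,j}L_{ij}^2(D_{ii}^2+D_{jj}^2)=\operatorname{tr}(L^2D^2)\le E_s$. The diagonal of $\Delta$ is zero, so Cauchy–Schwarz gives
$$E_s\le\sum_{i<j}\frac{4\Delta_{ij}^2}{D_{ii}^2+D_{jj}^2}\le\sum_{i<j}\big(\sigma_s(e_i+e_j)-\sigma_s(e_i-e_j)\big)^2.\tag{6}$$
For the last inequality, the numbers $\sigma_\pm=\sigma_s(e_i\pm e_j)$ satisfy $\sigma_+^2-\sigma_-^2=4\Delta_{ij}$ and $(\sigma_++\sigma_-)^2\le4(D_{ii}^2+D_{jj}^2)$.

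**Step 2: Averaging over Groups.** Let $\xi_\pm=\sigma_S(e_i\pm e_j)$. Since $\Sigma_{ij}=0$, these variables have the same second moment $a$. With $c=\mathbb E[\xi_+\xi_-]\ge0$, their Gram matrix has largest eigenvalue $a+c$. Hence $(\mathbb E\xi_+)^2+(\mathbb E\xi_-)^2\le a+c$, and
$$\mathbb E(\xi_+-\xi_-)^2=2(a-c)\le2(\mathrm{Var}\,\xi_++\mathrm{Var}\,\xi_-)\le4(Q_{ii}+Q_{jj}).$$
By (6), $\mathbb E\|A_S-D_S\|_F^2\le4(d-1)\operatorname{tr}Q$. Moreover, $\mathbb E\|D_S-\mathbb ED_S\|_F^2=\sum_iu(e_i)\le\operatorname{tr}Q$. Taking $B=\mathbb ED_S$ in (5) gives
$$\operatorname{tr}C(A)\le\big(1+2\sqrt{d-1}\big)^2\operatorname{tr}Q\le5d\operatorname{tr}Q.\qquad\blacksquare$$

### D.2 The Bound $84k$

Assume now that $\Sigma=I$ and $\rho=\mathrm{diag}(\rho_1,\dots,\rho_d)$, with $\rho_1\ge\dots\ge\rho_d>\rho_{d+1}:=0$. Put
$$H_s=\Sigma_s-I,\qquad\psi(x)=\big(\sqrt{1+|x|}-1\big)^2.$$
On $[0,\infty)$, the function $\sqrt\psi$ is increasing and concave, and it vanishes at $0$. Thus $\psi(\tau x)\ge\tau^2\psi(x)$ for $|\tau|\le1$.

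**Lemma 16.** For every $m\le d$, we have $\mathbb E\operatorname{tr}\psi\big((H_S)_{[m]}\big)\le4k\operatorname{tr}Q_{[m]}$.

*Proof.* Let $v$ be a unit vector and $\bar\sigma=\mathbb E\sigma_S(v)$. Since $\mathbb E\sigma_S(v)^2=1$, we have $\bar\sigma\le1$. As $\psi(x)\le(\sqrt{1+x}-1)^2$ for $x\ge-1$,
$$\mathbb E\,\psi(v^\top H_Sv)\le\mathbb E(\sigma_S(v)-1)^2=2(1-\bar\sigma)\le2(1-\bar\sigma^2)\le2\,v^\top Qv.\tag{7}$$

Let $q_1\ge\dots\ge q_m$ be the eigenvalues of $Q_{[m]}$. Let $V_j\subset\mathbb R^m\times\{0\}$ be spanned by orthonormal eigenvectors for $q_j,\dots,q_m$, and put
$$N_{s,j}=\max\{|v^\top H_sv|:v\in V_j,\ |v|=1\}.$$
On the unit sphere of $V_j$, the functions $v\mapsto v^\top H_sv$ span a space of dimension at most $k$. Theorem 13 gives one probability measure $\nu_j$ on this sphere with $N_{s,j}^2\le k\int(v^\top H_sv)^2\,d\nu_j$ for all $s$. The scaling property of $\psi$ turns this into
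$$\psi(N_{s,j})\le k\int\psi(v^\top H_sv)\,d\nu_j.$$
By (7), $\mathbb E\,\psi(N_{S,j})\le2kq_j$.

The space $V_j$ has codimension $j-1$ in $\mathbb R^m$. By the Courant–Fischer theorem, the $j$-th largest eigenvalue of each of $\pm(H_s)_{[m]}$ is at most $N_{s,j}$. Treating positive and negative eigenvalues separately, we get $\operatorname{tr}\psi((H_s)_{[m]})\le2\sum_j\psi(N_{s,j})$. Averaging over $s$ proves the lemma. $\blacksquare$

**Lemma 17.** If $H$ is symmetric and $I+H\succ0$, there is a square matrix $A$ with $A^\top A=I+H$ and
$$\big\|(A-I)\rho^{1/2}\big\|_F^2\le21\sum_{m=1}^d(\rho_m-\rho_{m+1})\operatorname{tr}\psi(H_{[m]}).$$

*Proof.* We first treat $I+H/2$, using the triangular coupling of Talagrand (1996). Write $I+H/2=U^\top U$, with $U$ upper triangular with positive diagonal. Then $U_{[m]}^\top U_{[m]}=I+H_{[m]}/2$ for every $m$. Since $U_{jj}-1\ge\log U_{jj}$,
$$\sum_{j\le m}|(U-I)e_j|^2=\tfrac12\operatorname{tr}H_{[m]}-2\sum_{j\le m}(U_{jj}-1)\le\operatorname{tr}\phi(H_{[m]}),$$
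where $\phi(x)=x/2-\log(1+x/2)$.

Both $\phi$ and $\psi$ vanish at $0$. For $x\ge-1$,
$$|\phi'(x)|=\frac{|x|}{4+2x}\le\frac74\cdot\frac{2|x|}{4+3|x|}\le\frac74|\psi'(x)|.$$
Thus $\phi\le\frac74\psi$ on $[-1,\infty)$, and summation by parts gives
$$\big\|(U-I)\rho^{1/2}\big\|_F^2\le\frac74\sum_m(\rho_m-\rho_{m+1})\operatorname{tr}\psi(H_{[m]}).\tag{8}$$

Next take $T\succ0$ with $T\rho T=\rho^{1/2}(I+H)\rho^{1/2}$, and set $A=\rho^{1/2}T\rho^{-1/2}$. Then $A^\top A=I+H$. Let $(v_i)$ be an orthonormal eigenbasis of $T$ with eigenvalues $t_i$, and put $g_i=\rho^{1/2}v_i$. We have
$$\sum_ig_ig_i^\top=\rho,\qquad Ag_i=t_ig_i,\qquad|Ug_i|=\sqrt{(1+t_i^2)/2}\;|g_i|.$$
For $t>0$,
$$\Big|\sqrt{(1+t^2)/2}-1\Big|=\frac{|t-1|(t+1)}{2+\sqrt{2(1+t^2)}}\ge\frac{|t-1|}{2+\sqrt2}.$$
Therefore
$$|(A-I)g_i|\le(2+\sqrt2)\,\big||Ug_i|-|g_i|\big|\le(2+\sqrt2)\,|(U-I)g_i|.$$
Square, sum over $i$, and use (8) together with $(2+\sqrt2)^2<12$. $\blacksquare$

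**Assembling the Bound.** Choose each $A_s$ by Lemma 17 applied to $H_s$. By (5) with $B=I$ and Lemma 16,
$$\operatorname{tr}(\rho C(A))\le84k\sum_m(\rho_m-\rho_{m+1})\operatorname{tr}Q_{[m]}=84k\operatorname{tr}(\rho Q).\qquad\blacksquare$$

## E Proof of Proposition 10 and Corollary 11

### E.1 Proof of Proposition 10

**Step 1: The Instance.** The centered functions of $S$ form a space of dimension $M-1\ge r$. We can thus choose $w_s\in\mathbb R^r\times\{0\}\subset\mathbb R^d$ such that the first $r$ coordinates of $w_S$ are centered and orthonormal in $L^2$. Let $\ell=\max_s|w_s|$ and $0<\delta<1/\ell$. Put
$$a_s=e_1+\delta w_s,\qquad\Sigma_s=(I+\delta w_se_1^\top)^\top(I+\delta w_se_1^\top).$$
Then $\Sigma_s$ is the Gram matrix of $(a_s,e_2,\dots,e_d)$. It is positive definite because $a_{s,1}>0$. Only its entries $(1,j)$ and $(j,1)$ with $j\le r$ depend on $s$, so $k\le r$.

**Step 2: The Budget.** For $\beta\ne0$ and any vector $h$,
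$$0\le|\beta+h|-|\beta|-\frac{\langle\beta,h\rangle}{|\beta|}\le\frac{|h|^2}{2|\beta|}.$$
Apply this to $\sigma_s(\beta)=|\beta+\delta\beta_1w_s|$. As a function of $S$, the linear term has standard deviation at most $\delta|\beta_1|$. The remainder is at most $\delta^2\ell^2|\beta_1|/2$. Hence
$$Q=\delta^2(1+\delta\ell^2/2)^2\,e_1e_1^\top$$
is a budget.

**Step 3: The Price.** Suppose that $C_Z\preceq\kappa Q$. By Proposition 6, some whitening satisfies $C(A)\preceq\kappa Q$. For $j\ge2$ we get $C(A)_{jj}=0$, so $g_j=A_se_j$ does not depend on $s$. These vectors are orthonormal. Complete them with $g_1$ to an orthonormal basis.

The relation $A_s^\top A_s=\Sigma_s$ gives $\langle A_se_1,g_j\rangle=a_{s,j}$ for $j\ge2$, and $|A_se_1|=|a_s|$. It follows that $|\langle A_se_1,g_1\rangle|=a_{s,1}$. Taking an absolute value does not increase a variance, so
$$C(A)_{11}=\sum_j\mathrm{Var}\langle A_Se_1,g_j\rangle\ge\sum_j\mathrm{Var}(a_{S,j})=r\delta^2.$$
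Thus $\kappa\ge r/(1+\delta\ell^2/2)^2$, which is false for small $\delta$.

**Step 4: The Identity Budget.** Fix such a $\delta$. By compactness of $\mathcal C$, there is $\eta>0$ such that no $C\in\mathcal C$ satisfies $C\preceq\kappa(Q+\eta I)$. By Proposition 6, no $C_Z$ does either. Rescaling the features by the diagonal matrix $(Q+\eta I)^{-1/2}$ turns the budget $Q+\eta I$ into $I$. $\blacksquare$

### E.2 Proof of Corollary 11

The minimum exists by Proposition 6 and compactness, and the left inequality follows from Lemma 3.

Let $\|\cdot\|_{\mathcal E}$ be the norm with unit ball $\mathcal E$. Put $\mathcal U_{\max}=\max_{\mathcal E}\mathcal U$ and $\kappa=\min(M-1,5d,84k)\ge1$. By (1) and homogeneity, the quadratic form
$$G(\beta,\gamma)=\mathcal U_{\max}\|(\beta,\gamma)\|_{\mathcal E}^2-\mathrm{FMD}(f)$$
is at least $u(\beta)\ge0$. Hence $\min_\gamma G(\beta,\gamma)=\beta^\top Q\beta$ for a budget $Q$. Theorems 7 and 9 give a whitening whose price satisfies
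$$\mathcal P_Z(f)\le\mathrm{FMD}(f)+\kappa\,G(\beta,\gamma)\le\kappa\,\mathcal U_{\max}\|(\beta,\gamma)\|_{\mathcal E}^2.$$

For sharpness, let $d\ge M-1$ and $0<\kappa'<M-1$. Take zero means and the instance of Proposition 10 with $r=M-1$, constant $\kappa'$ and $Q=I$. On the ellipsoid $|\beta|^2+\gamma^2\mathrm{Var}(S)\le1$ we have $\mathcal U\le1$, while every fair representation has $\max\mathcal P_Z\ge\lambda_{\max}(C_Z)>\kappa'$. $\blacksquare$
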